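# The Reach and the Cost of Tautologies in Causal Inference with Hidden Variables

Claude

*Autonomous unpublished manuscript*

Wolfe, Spekkens and Fritz proposed two ways to extract polynomial inequalities from an inflated causal structure: quantifier elimination, and a shortcut that applies the union bound to a logical tautology. We prove that, for finite observed alphabets, the two have the same power when all inflations are allowed. Both characterize the correlation scenario in which each root feeds all of its observed descendants. For a fixed graph and alphabets, tautologies with $n$ copies of each root already have error $O(\log n/n)$. After a standard normalization of the graph, one substitution rule makes them complete for every causal structure, at the same rate.

We also prove a lower bound that matches this rate up to the logarithm. In a seven-setting Bell scenario, and in a Triangle scenario built from it, we exhibit quantum distributions at distance $\Theta(\tau)$ from the classical set that satisfy every tautology inequality of degree at most $1/(700\tau)$, on every inflation. Rejecting them by a constant margin takes $2^{\Omega(1/\tau)}$ terms. In the Bell case, linear programming on one fixed inflation rejects them all.

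## I. INTRODUCTION

A causal structure with hidden variables constrains the distribution of its observed variables. The inflation technique [1, 2] exposes such constraints by wiring copies of the nodes into a larger graph. Section III of Ref. [1] then proceeds in four steps: impose nonnegativity, factor ancestrally independent sets, identify copy-equivalent marginals, and eliminate the unobservable probabilities. Since elimination is expensive, Sec. VIII there offers a substitute, the *tautologies of the supplemented excluded middle* (TSEM), later called Hardy-type inequalities [2]. Each bounds one monomial by a sum of monomials with unit coefficients. We ask how much is lost by this restriction.

The closest earlier result is that of Navascués and Wolfe [3]. They proved that the full inflation linear program converges for correlation scenarios, with error $O(n^{-1/2})$ at order $n$. They treat other graphs by first unpacking them into counterfactual variables. Their witnesses have arbitrary real coefficients. Tautologies and related combinatorial methods have been developed mainly to reject supports [2, 4, 5]. In Bell scenarios, Abramsky and Hardy [6] obtained a complete family of logical inequalities from statements of the form "at most $K$ of these formulas hold". Their family allows arbitrary thresholds $K$, so it goes beyond the union bound.

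We show that the union bound alone suffices in the limit, and that its error is $O(\log n/n)$ (Sec. III). We identify that limit for every graph, and show that the four-step method can never improve on it (Sec. IV). We then prove that the error of tautologies can be $\Omega(1/n)$ (Sec. V). The worst-case convergence exponent is therefore exactly one. We do not determine whether the logarithm is necessary.

Three ideas are borrowed. Reading a deterministic assignment on an inflation as a classical model comes from Ref. [3]. Rounding a fractional cover at logarithmic cost goes back to Stein and Lovász [7]. The lower bound adapts Razborov's encoding proof [8] of Håstad's switching lemma [9] to signed measures.

## II. NOTATION AND DEFINITIONS

Let $G$ be a directed acyclic graph with $L$ roots, each of which may be observed or latent. The observed nodes have a finite set $\mathcal O$ of joint outcomes, and $d=|\mathcal O|$. The set $\mathcal M(G)$ of compatible distributions is closed [10]. Distances between distributions are in the norm $\|\cdot\|_1$. Every node counts as its own ancestor.

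The **root scenario** $G^\flat$ has one independent latent source for each root $r$ of $G$. This source points to every observed node that has $r$ as an ancestor, and there are no other edges. Storing the noise of each node in one of its root ancestors shows that $\mathcal M(G)\subseteq\mathcal M(G^\flat)$. A correlation scenario, such as the Triangle, is its own root scenario. For the Bell graph the two sets also agree, because the source feeding a setting and its outcome can be conditioned on the setting and treated as local noise.

An **inflation** $G'$ consists of copies of nodes of $G$, such that each copy has the same ancestral subgraph as its original, up to copy indices. Its **order** is the largest number of copies of a root. A set of observed nodes is **injectable** if its ancestors include at most one copy of each node of $G$.

A distribution $P$ **passes the four-step test** on $G'$ if the observed nodes of $G'$ admit a joint distribution with three properties:

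1. Sets with disjoint ancestries are independent.
2. Sets matched by a name-preserving isomorphism of ancestral subgraphs have equal marginals.
3. Injectable sets have the marginals prescribed by $P$.

This is the strongest, nonlinear, form of the test in Sec. III of Ref. [1].

A **term** $E$ assigns values to a list of nonempty injectable sets with pairwise disjoint ancestries. These sets are its **factors**, and their number is its **degree**. Its **weight** $p(E)$ is the product of the corresponding marginal probabilities of $P$. The empty term is always true and has weight one.

A **tautology** is an implication $E_0\Rightarrow E_1\vee\dots\vee E_m$ between terms that holds for every assignment of values to the observed nodes of $G'$. It yields the **TSEM inequality**

$$p(E_0)\le p(E_1)+\dots+p(E_m). \tag{1}$$

The degree of the inequality is the largest degree of a term in it, and its order is that of $G'$. By the union bound, passing the four-step test on $G'$ implies Eq. (1).

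Call $G$ **normal** if its latent nodes are exactly its roots and each observed node has a latent parent. Any graph can be made normal without changing $\mathcal M(G)$, by exogenizing latent nodes [11] and adding private noise sources.

For normal $G$, a **tautology with substitution** need only hold for assignments obeying the following rule: two copies of an observed node agree whenever they have the same latent parents and their corresponding observed parents have equal values. This is the usual consistency rule for counterfactuals, which also underlies Refs. [3, 5]. The resulting inequalities hold on $\mathcal M(G)$, because all response functions can be taken deterministic.

## III. CONSTRUCTING A VIOLATED TAUTOLOGY

For a node $v$, let $R(v)\subseteq[L]$ index its root ancestors. The inflation $G_n$ has a copy $v_{\mathbf i}$ for every $\mathbf i\in[n]^{R(v)}$, with parents obtained by restricting $\mathbf i$.

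Each point of $[n]^L$ thus selects an injectable copy of all the observed nodes. A **$k$-matching** is a sequence $M=(\mathbf i^1,\dots,\mathbf i^k)$ of points, any two of which differ in every coordinate. The copies it selects have disjoint ancestries. Hence $M$ and a string $\mathbf o\in\mathcal O^k$ specify a term of weight $\prod_jP(o_j)$.

**Theorem 1.** *Let $P$ be at distance $\delta>0$ from $\mathcal M(G^\flat)$. Let $n\ge10L$ and $k=\lfloor n/(10L)\rfloor$. Then $G_n$ carries a tautology $\mathsf{True}\Rightarrow E_1\vee\dots\vee E_m$ of degree $k$, with $m\le(n^Ld)^k$, such that*

$$\sum_{i=1}^m p(E_i)\le n^{L+d}\exp\Big(-\frac{n\delta}{160L}\Big). \tag{2}$$

*If $G$ is normal and substitution is allowed, the same holds with $\mathcal M(G)$ in place of $\mathcal M(G^\flat)$.*

In particular, a distribution satisfying all TSEM inequalities of $G_n$ lies within $160L(L+d)\ln n/n$ of the relevant model.

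Since $\delta>0$, we have $L,d\ge2$. The proof has four steps and uses one elementary estimate. For probability measures $\alpha_\ell,\beta_\ell$ with $a_\ell=\|\beta_\ell-\alpha_\ell\|_1$, put $\alpha=\bigotimes\alpha_\ell$ and $\beta=\bigotimes\beta_\ell$. Then

$$\|\beta-\alpha\|_1\le\sum_\ell a_\ell,\qquad
\Big\|\beta-\alpha-\sum_\ell(\beta_\ell-\alpha_\ell)\otimes\bigotimes_{j\ne\ell}\alpha_j\Big\|_1\le\sum_{\ell<j}a_\ell a_j. \tag{3}$$

The first bound follows by replacing the factors one at a time. The second follows by applying the first within each summand of that telescoping sum.

### Step 1: Read each assignment as a family of models

An assignment to the observed nodes of $G_n$ is determined by the map $f:[n]^L\to\mathcal O$ that records the outcome at each point. There are at most $d^{n^L}$ assignments.

If $\beta$ is any product distribution on $[n]^L$, then its image $f_*\beta$ belongs to $\mathcal M(G^\flat)$, with the indices serving as sources. If $G$ is normal and the assignment obeys substitution, each observed value is a function of the indices of its latent parents and the values of its observed parents. In that case $f_*\beta\in\mathcal M(G)$.

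In both cases of the theorem, therefore, every assignment that we must cover satisfies

$$\|f_*\beta-P\|_1\ge\delta\quad\text{for all product distributions }\beta. \tag{4}$$

### Step 2: Find a test function for each assignment

For a function $h$ on a finite box with uniform measure $U=\bigotimes U_\ell$, define

$$Z(h)=\mathbb E_Uh,\qquad h_\ell(i)=\mathbb E_U[h\mid i_\ell=i]-Z(h),\qquad V(h)=\sum_\ell\|h_\ell\|_2^2,$$

where $\|\cdot\|_2$ is taken with respect to $U_\ell$. We want a test function whose mean exceeds one by more than a multiple of $V$.

**Lemma 2.** *If $f$ satisfies Eq. (4), there is $g:\mathcal O\to[\frac12,\frac32]$ with $\mathbb E_Pg=1$ and*

$$\ln Z(g\circ f)-V(g\circ f)/L\ge\delta/8.$$

*Proof.* Put $Q=f_*U$, and let $u\in[-\frac14,\frac14]^{\mathcal O}$ maximize

$$\Phi(u)=\langle u,Q-P\rangle-\tfrac2LV(u\circ f).$$

Write $V=V(u\circ f)$ and $s_\ell=-\frac4L(u\circ f)_\ell$. The gradient of $\Phi$ at $u$ is

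$$\rho=f_*\big((1+\textstyle\sum_\ell s_\ell)U\big)-P.$$

Optimality on the cube gives $\langle u,\rho\rangle=\frac14\|\rho\|_1$. Direct evaluation gives $\langle u,\rho\rangle=\langle u,Q-P\rangle-\frac4LV$. Hence

$$4\Phi(u)=\|\rho\|_1+\tfrac8LV.$$

Each $s_\ell$ has mean zero and $|s_\ell|\le2/L\le1$. So $\beta=\bigotimes_\ell(1+s_\ell)U_\ell$ is a product distribution. By Eq. (3), its distance from $(1+\sum s_\ell)U$ is at most $\frac L2\sum\|s_\ell\|_2^2=\frac8LV$. Equation (4) now gives $\delta\le4\Phi(u)$.

Take $g=1+u-\langle u,P\rangle$. Then $V(g\circ f)=V$ and $Z(g\circ f)=1+b$, where $b=\langle u,Q-P\rangle\in[0,\frac12]$. Since $\ln(1+b)\ge b/2$, the quantity in the lemma is at least $\Phi(u)/2\ge\delta/8$. ∎

### Step 3: Amplify the test along a random matching

Independent samples would raise the mean to the power $k$. The next lemma shows that sampling without replacement costs only the penalty already paid in Lemma 2, and a constant.

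**Lemma 3.** *Let $h:[n]^L\to[\frac12,\frac32]$ and $1\le k\le n/(10L)$. For a uniformly random $k$-matching,*

$$\mathbb E_M\prod_{j=1}^kh(\mathbf i^j)\ge\tfrac12\big(Z(h)\,e^{-V(h)/L}\big)^k.$$

*Proof.* Generate a biased matching as follows. Choose a point $\mathbf y$ of the current box with probability proportional to $h(\mathbf y)$, delete $y_\ell$ from the $\ell$th side for every $\ell$, and repeat. Let $Z_j,V_j$ be the values of $Z,V$ on the box left after $j$ steps.

The density of this matching relative to a uniform one is $\prod_{j=1}^k h(\mathbf i^j)/Z_{j-1}$. By Jensen's inequality,

$$\mathbb E_M\prod_jh(\mathbf i^j)=\mathbb E\prod_{j=0}^{k-1}Z_j\ge\exp\sum_{j=0}^{k-1}\mathbb E\ln Z_j, \tag{5}$$

where $\mathbb E$ refers to the biased process.

Consider one step from a box of side $r$. Put $\epsilon=1/(r-1)$, and let primes denote the new quantities. We have

$$U'_\ell=U_\ell-\epsilon(\mathbf 1_{y_\ell}-U_\ell),\qquad\|U'_\ell-U_\ell\|_1\le2\epsilon,\qquad U'_\ell\le(1+\epsilon)U_\ell .$$

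The coordinate $y_\ell$ has density $1+h_\ell/Z$ with respect to $U_\ell$.

*The mean.* Testing Eq. (3) against $h-1$, which is bounded by $\frac12$, gives

$$|Z'-Z|\le L\epsilon,\qquad\Big|Z'-Z+\epsilon\sum_\ell h_\ell(y_\ell)\Big|\le L^2\epsilon^2 .$$

Moreover $\mathbb E\sum_\ell h_\ell(y_\ell)=V/Z$. On $[\frac12,\frac32]$ we have $\ln Z'\ge\ln Z+(Z'-Z)/Z-2(Z'-Z)^2$. Therefore

$$\mathbb E\ln Z'\ge\ln Z-4\epsilon(V+L^2\epsilon). \tag{6}$$

*The variance.* For each $i$ in the old $\ell$th side, let $\Delta_\ell(i)$ be the change in the mean of the slice $i_\ell=i$ caused by the deletions in the other coordinates. Applying Eq. (3) to that slice gives

$$|\Delta_\ell(i)|\le L\epsilon,\qquad\Big|\Delta_\ell(i)+\epsilon\sum_{j\ne\ell}c_j(y_j)\Big|\le L^2\epsilon^2,$$

where $c_j(t)=\mathbb E_U[h\mid i_\ell=i,\,i_j=t]-\mathbb E_U[h\mid i_\ell=i]$.

Each $c_j$ has mean zero and $\|c_j\|_2\le\frac12$. Thus $|\mathbb Ec_j(y_j)|=|\langle c_j,h_j\rangle|/Z\le\|h_j\|_2$, and

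$$|\mathbb E\Delta_\ell(i)|\le\epsilon\sum_j\|h_j\|_2+L^2\epsilon^2.$$

The quantity $\|h'_\ell\|_2^2$ is the variance of $h_\ell+\Delta_\ell$ under $U'_\ell$, so it is at most $(1+\epsilon)\|h_\ell+\Delta_\ell\|_2^2$. Expand the squares, and use $(\sum\|h_\ell\|_2)^2\le LV$ and $\sum\|h_\ell\|_2\le L/2$. This gives

$$\mathbb EV'\le(1+\epsilon)\big((1+2L\epsilon)V+2L^3\epsilon^2\big). \tag{7}$$

*Iteration.* Equations (6) and (7) remain true with $\epsilon$ replaced by its upper bound $\bar\epsilon=1/(n-k)$, and $kL\bar\epsilon\le\frac19$. Set $W_j=V_j+L^2\bar\epsilon$. Equation (7) gives

$$\mathbb EW_{j+1}\le(1+\bar\epsilon)(1+2L\bar\epsilon)\,\mathbb EW_j,$$

so $\mathbb EW_j\le e^{1/3}W_0$ for $j<k$. Equation (6) then gives

$$\mathbb E\ln Z_j\ge\ln Z_0-4e^{1/3}k\bar\epsilon\,W_0\ge\ln Z_0-W_0/L .$$

The exponent in Eq. (5) is consequently at least $k(\ln Z_0-V_0/L)-\frac19$. ∎

### Step 4: Round to a single tautology

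Let $\mathcal G$ be the set of functions $g:\mathcal O\to\{\frac12,\frac12+\frac1k,\dots,\frac32\}$ with $\mathbb E_Pg\le1+\frac1k$. Define

$$\varphi(\mathbf o)=2e^{-k\delta/8}\sum_{g\in\mathcal G}\prod_{j=1}^kg(o_j).$$

Rounding the function of Lemma 2 upwards produces a member of $\mathcal G$. So, by Lemma 3, every $f$ satisfying Eq. (4) obeys the first of the two bounds

$$\mathbb E_M\,\varphi(f(M))\ge1,\qquad\mathbb E_{P^{\otimes k}}\varphi\le2e(k+1)^de^{-k\delta/8}. \tag{8}$$

The second follows from $|\mathcal G|\le(k+1)^d$ and $(1+\frac1k)^k\le e$.

Let $N$ be the number of $k$-matchings, and put $t=n^L\ln d+1$. Select each term $(M,\mathbf o)$ independently with probability $\min\{1,t\varphi(\mathbf o)/N\}$.

By Eq. (8), a given assignment satisfies no selected term with probability at most $e^{-t}$. The selected terms thus fail to form a tautology with probability at most $d^{n^L}e^{-t}=e^{-1}$. By Markov's inequality, their total weight exceeds $4et(k+1)^de^{-k\delta/8}$ with probability at most $\frac12$. Some selection avoids both events.

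Finally, $t\le n^Ld$, $\;k+1\le n/10$, $\;4ed\le10^d$ and $k\ge n/(20L)$. These give Eq. (2). There are at most $(n^Ld)^k$ terms to select from, which completes the proof of Theorem 1. ∎

## IV. THE EXACT REACH OF THE FOUR-STEP METHOD

We can now compare the weakest and the strongest methods of Ref. [1].

**Theorem 4.** *For any $G$ with finite observed alphabets, the following are equivalent:*

*(a) $P\in\mathcal M(G^\flat)$;*

*(b) $P$ passes the four-step test on every inflation of $G$;*

*(c) $P$ satisfies every TSEM inequality, without substitution, of every inflation of $G$.*

*Proof.* The union bound gives (b)⇒(c). Theorem 1 and closedness give (c)⇒(a).

Assume (a), and write each observed node $v$ as a deterministic function $F_v$ of the sources in $R(v)$. In an inflation, give every root copy an independent sample of the corresponding source. Each copy of $v$ has exactly one copy of each root in $R(v)$ among its ancestors, and we evaluate $F_v$ on those samples.

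Sets with disjoint ancestries now use independent samples. Name-preserving isomorphisms only relabel the samples. Injectable sets use at most one sample of each source. All three requirements of the test therefore hold. ∎

Thus, without substitution, the limit depends only on which observed nodes descend from which roots. The conclusions of Ref. [1] suggest that the polynomial inequalities also capture general conditional independence relations. Theorem 4 rules this out. The observed chain $A\to B\to C$ has one root, so every distribution passes every four-step test, whether or not $A\perp C\mid B$.

Ref. [2] strengthens the method by using $d$-separation in the inflated graph. This repairs the chain, but it cannot replace substitution. Consider the instrumental graph $X\to A\to B$, with a latent $\Lambda\to A,B$, whose distributions obey Pearl's instrumental inequality [12].

**Proposition 5.** *Every distribution $P(XAB)$ passes the four-step test on every inflation $G'$ of the instrumental graph, even if all $d$-separation relations among the observed nodes of $G'$ are also imposed.*

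*Proof.* Adding the edge $X\to B$ gives a graph compatible with every $P$. Form $G''$ from $G'$ by adding, for each copy $B'$, an edge from its ancestor $X'$. Inflate a model of $P$ to $G''$. The new edges change no ancestries and are preserved by name-preserving isomorphisms of ancestral subgraphs. The resulting distribution therefore satisfies the four-step test of $G'$.

It remains to show that $d$-connection in $G''$, given an observed set $S$, implies $d$-connection in $G'$. Two sets are $d$-connected given $S$ exactly when some walk between them has all its colliders in $S$ and none of its other vertices in $S$ [13].

In such a walk, replace each new edge $X'\to B'$ as follows, where $A'$ and $\Lambda'$ are the parents of $B'$ in $G'$. Use $X'\to A'\to B'$ if $A'\notin S$, and $X'\to A'\leftarrow\Lambda'\to B'$ otherwise. Both replacements keep the tail at $X'$ and the arrowhead at $B'$, so the walk remains connecting. ∎

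## V. QUANTUM DISTRIBUTIONS THAT SATISFY ALL LOW-DEGREE TAUTOLOGIES

### The distributions

Let $\Omega=\{\pm1\}^7$, with uniform measure $U$. Let $\mu_0$ be uniform on the 70 strings with $|\sum_x\lambda_x|=1$. For $0\le\tau\le\frac16$, define the signed measure of total mass one

$$\mu=(1+\tau)\mu_0-\tau U .$$

Choose independent uniform settings $x,y\in[7]$, and output $a=\lambda_x$ and $b=\lambda_y$. Signed hidden-variable models are a standard representation of no-signalling correlations [14]. Since $\mathbb E_{\mu_0}\lambda_x\lambda_y=-\frac17$ for $x\ne y$, this one gives the nonnegative distribution

$$P_\tau(abxy)=\frac{1+ab\,C_{xy}}{4\cdot49},\qquad C_{xx}=1,\qquad C_{xy}=-\frac{1+\tau}7\quad(x\ne y). \tag{9}$$

We also regard $P_\tau$ as a Triangle distribution, following Fritz [15]. The three sources carry $x$, $y$ and $\lambda$, and the parties output $(a,x)$, $(b,y)$ and $(x,y)$.

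**Theorem 6.** *Let $0<\tau\le\frac16$ and $w=\lfloor1/(700\tau)\rfloor$. In both scenarios just described:*

*(a) $P_\tau$ has a quantum realization, and its distance from the classical set lies in $[\tau/294,\tau]$.*

*(b) $P_\tau$ satisfies every TSEM inequality of degree at most $w$, on any inflation. It also satisfies every TSEM inequality of order at most $w$, of any degree.*

*(c) Every tautology with $m$ consequents satisfies $p(E_0)-\sum_{i\ge1}p(E_i)\le m2^{-w}$ at $P_\tau$.*

*In the Bell scenario, linear programming on one inflation of order seven rejects $P_\tau$ for all these $\tau$.*

For part (b), we will write the slack in Eq. (1) as the signed measure of the overlaps between terms. The difficulty is that a product of arbitrarily many copies of $\mu$ has unbounded total variation. The following lemma controls the overlaps regardless of the number of copies.

### A positivity lemma

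A **box** in $\prod_{j\in J}\Omega_j$ is a product of subsets, called its sides. Its **support** is the set of coordinates at which the side is a proper subset.

**Lemma 7.** *On finitely many finite sets $\Omega_j$, let $\alpha_j$ be probability measures, and let $\nu_j$ be signed measures of total mass zero with $\|\nu_j\|_1\le\eta$. Let $D$ be a union of boxes with supports of size at most $w$, all of whose sides have $\alpha_j$-measure at least $\gamma>0$. If $4w\eta\le\gamma$, then*

$$\Big(\bigotimes_j(\alpha_j+\nu_j)\Big)(D)\ge0 .$$

*Proof.* Expanding the product gives $\alpha(D)+\sum_{S\ne\emptyset}I_S$, where

$$I_S=\sum_{\xi,\zeta}\alpha_{J\setminus S}(\xi)\,\nu_S(\zeta)\,\mathbf 1_D(\xi,\zeta).$$

Here $\xi$ and $\zeta$ range over the coordinates outside and inside $S$, respectively.

Order the boxes, and consider a procedure that knows $\xi$ and reads entries of $\zeta$. In each round it finds the first box not contradicted by the known entries. If there is none, or if all entries in that box's support are known, it stops. Otherwise it reads the unknown entries in that support and repeats.

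When the procedure stops, membership in $D$ is determined. The values of $\zeta$ that produce a given run are exactly those agreeing with the entries read. If any entry is left unread, this set has $\nu_S$-measure zero. Call $(S,\xi,\zeta)$ *exhaustive* if all of $S$ is read. Then

$$\sum_{|S|=k}|I_S|\le\sum_{\substack{(S,\xi,\zeta)\text{ exhaustive}\\|S|=k}}\alpha_{J\setminus S}(\xi)\,|\nu_S(\zeta)| . \tag{10}$$

An exhaustive run uses boxes $T^1,\dots,T^r$ and reads nonempty blocks $S_1,\dots,S_r$ that partition $S$. Its *pattern* records the block sizes, and the position of each element of $S_t$ within the support of $T^t$. There are at most $(2w)^k$ patterns.

Call a point $z$ a *companion* of the run if $z=\xi$ outside $S$, and $z_j$ lies in the $j$th side of $T^t$ whenever $j\in S_t$. Every companion lies in $T^1\subseteq D$. The companions have total $\alpha$-measure at least $\gamma^k\alpha_{J\setminus S}(\xi)$. The right side of Eq. (10) is therefore at most

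$$\gamma^{-k}\sum_{z\in D}\alpha(z)\sum_{\text{patterns}}\ \sum_{\substack{\text{exhaustive runs with this}\\\text{pattern and companion }z}}|\nu_S(\zeta)| . \tag{11}$$

Fix $z$ and the pattern. Suppose that $S_1,\dots,S_{t-1}$ and the entries of $\zeta$ on them are known, and overwrite $z$ with those entries. The resulting point lies in $T^t$. It lies in no earlier box, since each earlier box is contradicted by $\xi$ or by those entries. This identifies $T^t$, and the pattern then identifies $S_t$. At the end we know $S$, and hence $\xi$.

The runs in the innermost sum are thus specified by $k$ successive values $\zeta_j$, with each coordinate $j$ determined by the preceding values. Summing from the last value to the first bounds that sum by $\eta^k$. Hence

$$\sum_{|S|=k}|I_S|\le(2w\eta/\gamma)^k\alpha(D)\le2^{-k}\alpha(D).$$

Summing over $k\ge1$ proves the lemma. ∎

### Proof of Theorem 6

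**Part (b).** First remove the antecedent. Append to the consequents all valuations of the factors of $E_0$ other than $E_0$ itself. Their weights sum to $1-p(E_0)$, and neither the degree nor the order changes. It therefore suffices to show that any list of terms covering all assignments, within the stated degree or order bound, has total weight at least one.

Run the signed model on the inflation. Give each copy of a setting source an independent uniform value, and each copy of $\Lambda$ an independent factor $\mu$. The factors of a term use disjoint sources, so the signed probability of a term equals its weight under $P_\tau$.

Fix the values of all setting sources, and let $J$ index the copies of $\Lambda$. A factor involves at most one copy of $\Lambda$ and inspects at most two of its bits. Different factors involve different copies. Each term thus becomes either the empty set or a box in $\Omega^J$ whose sides are subcubes fixing at most two bits. Under either hypothesis of (b), its support has size at most $w$.

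The nonempty boxes $T_1,\dots,T_q$ cover $\Omega^J$. Writing $\boldsymbol\mu=\mu^{\otimes J}$, we obtain

$$\sum_i\boldsymbol\mu(T_i)-1=\sum_i\boldsymbol\mu\Big(T_i\cap\bigcup_{l<i}T_l\Big). \tag{12}$$

We show that every summand on the right is nonnegative.

For a subcube $K$ fixing at most two bits, $\mu(K)\ge(1-\frac{1+\tau}7)U(K)\ge\frac56U(K)$. In particular $\boldsymbol\mu(T_i)>0$. Conditioning on $K$ gives

$$\mu(\cdot\mid K)=\mu_0(\cdot\mid K)+\nu_K,\qquad\nu_K=\frac{\tau U(K)}{\mu(K)}\big(\mu_0(\cdot\mid K)-U(\cdot\mid K)\big).$$

The measure $\nu_K$ has total mass zero and $\|\nu_K\|_1\le12\tau/5$.

A nonempty intersection of two such subcubes fixes at most four bits. Any four bits extend to a seven-bit string with sum $\pm1$, which is the reason for using seven settings. The intersection therefore has $\mu_0(\cdot\mid K)$-measure at least $1/70$.

Apply Lemma 7 inside $T_i$ to the nonempty boxes $T_i\cap T_l$ with $l<i$, taking $\gamma=1/70$ and $\eta=12\tau/5$. Their supports relative to $T_i$ have size at most $w$. The hypothesis of the lemma reads $672\,w\tau\le1$, which holds. So Eq. (12) is nonnegative, and averaging over the settings proves (b).

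**Part (c).** Every factor has probability at most $\frac12$ under $P_\tau$, and a tautology has $m\ge1$. If $E_0$ has degree greater than $w$, then $p(E_0)\le2^{-w}$ and we are done.

Otherwise, shorten each consequent of degree greater than $w$ to $w$ of its factors. The implication remains a tautology, and each weight increases by at most $2^{-w}$. Part (b) applies to the shortened tautology and gives (c).

**Part (a).** The matrix $C$ in Eq. (9) has eigenvalues $1-\frac67(1+\tau)\ge0$ and $1+\frac17(1+\tau)$, so it is the Gram matrix of seven unit vectors. By Tsirelson's construction [16], inner products of unit vectors are the correlators of unbiased $\pm1$ measurements on a maximally entangled state. This realizes $P_\tau$ in both scenarios. Also $P_0$ is classical, and $\|P_\tau-P_0\|_1\le\tau$.

For the lower bound on the distance we use a Bell form of the seven-point hypermetric inequality [17]. For all $a,b\in\{\pm1\}^7$,

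$$\sum_{x\ne y}a_xb_y-6\sum_xa_xb_x\ge-48. \tag{13}$$

Indeed, $b=a$ minimizes the left side for fixed $a$, and there it equals $(\sum_xa_x)^2-49$. The correlators of $P_\tau$ give the value $-48-6\tau$.

Suppose a Bell-compatible distribution is at distance $\theta$ from $P_\tau$. Making its settings uniform moves it by at most $\theta$. As a functional of a joint distribution with uniform settings, Eq. (13) has coefficients of size at most $6\cdot49$. Hence $6\tau\le6\cdot49\cdot2\theta$, so $\theta\ge\tau/98$.

Now suppose a Triangle-compatible distribution is at distance $\theta$. Take its responses to be deterministic. Let the third party receive the sources $\sigma$ and $\omega$, shared with the first and second party respectively, and output $(x_C,y_C)$. With fresh independent copies $\sigma',\omega'$, put

$$\tilde x=x_C(\sigma,\omega'),\qquad\tilde y=y_C(\sigma',\omega).$$

The first party's reported setting differs from $\tilde x$ exactly as often as it differs from $x_C$, which is with probability at most $\theta/2$. The same holds for the second party and $\tilde y$. The law of $(a,b,\tilde x,\tilde y)$ is thus within $3\theta$ of Eq. (9).

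This law belongs to the root scenario of the Bell graph, with sources $(\sigma,\omega')$, $\Lambda$ and $(\sigma',\omega)$. It is therefore Bell-compatible, and $\theta\ge\tau/294$.

**The fixed inflation.** Take one copy of $\Lambda$, settings $X_1,\dots,X_7$ and $Y_1,\dots,Y_7$, and their children $A_x$ and $B_y$. Factorization and injectability fix the joint marginal of each pair $(A_x,B_y)$ together with all fourteen settings. These are linear constraints on the unknown joint distribution.

Condition on the event that $X_x=x$ and $Y_y=y$ for all $x,y$, which has probability $7^{-14}$. We obtain jointly distributed signs with correlators $C_{xy}$, contradicting Eq. (13). ∎

## VI. CONCLUSIONS

Let $\varepsilon_n$ be the largest distance from $\mathcal M(G^\flat)$ of a distribution satisfying all TSEM inequalities of order at most $n$. Theorem 1 gives $\varepsilon_n=O(\log n/n)$ for every fixed graph and finite alphabets. Theorem 6, with $\tau=1/(700n)$, gives $\varepsilon_n=\Omega(1/n)$ for the Bell and Triangle scenarios of Sec. V. Table I collects the resulting costs.

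TABLE I. The cost of rejecting $P_\tau$ by a TSEM inequality, as $\tau\to0$.

| Resource | Necessary | Sufficient |
|---|---|---|
| Order of the inflation | $\Omega(\tau^{-1})$ | $O(\tau^{-1}\log\tau^{-1})$ |
| Degree, on any inflation | $\Omega(\tau^{-1})$ | $O(\tau^{-1}\log\tau^{-1})$ |
| Terms, for a violation by $\frac12$ | $2^{\Omega(\tau^{-1})}$ | $2^{O(\tau^{-1}\log^2\tau^{-1})}$ |

Given enough copies, tautologies reject everything that the four-step method rejects. The number of copies can nevertheless be unbounded where one small linear program suffices.

A logarithmic gap remains. In our proof it arises in Step 4, from discretizing the test functions and from rounding the fractional cover. Whether rounding must lose an unbounded factor is a delicate question even for specific product covering problems, such as that of Ref. [18]. We also leave open whether exponentially many terms are needed when an arbitrarily small violation is accepted.
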